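# The Exact Price of Environmental Sensitivity in Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence Maximization (IM) asks for $K$ seeds whose cascade is as valuable as possible. In its causal version, the value of a node is a treatment effect, which can have either sign and changes with the activation of surrounding nodes. The objective is then neither monotone nor submodular, and existing guarantees contain instance-dependent error terms. We determine the best polynomial-time guarantee for **every** class of gains with bounded environments, and for Lipschitz summaries and saturating counts of unbounded environments. The answer has two parts. 1) *Hardness*: every gap between correlated and independent activation of an environment is an NP-hardness gap. 2) *Optimality*: one algorithm, which learns seed intensities and then samples seeds independently, matches these gaps for all such classes. Its tolerance to estimation error does not depend on $K$. As consequences, we characterize the finite classes that admit a constant factor, compute the exact ratio for linear peer effects, and show that any environmental sensitivity of a positive treatment effect makes the factor $1-1/e$ NP-hard to attain.

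## 1 Introduction

The theory of seed selection rests on one tight result. If each activated node contributes a fixed nonnegative amount, greedy selection achieves $1-1/e$ of the optimum [2], and any larger constant is NP-hard [4].

Su, Zhang and Qiu [1] observed that the contribution of a node is rarely fixed. The profit from reaching a customer is an Individual Treatment Effect (ITE). It must be estimated, it may be negative, and it depends on which of the customer's contacts were also reached. Their Causal Influence Maximization (CauIM) problem maximizes the total ITE of the activated nodes. Their analysis of greedy, however, treats effects as fixed weights, and its additive losses can exceed the optimum. The subsequent work of Cao et al. [5] controls the error of welfare estimation, but uses greedy as a heuristic for general responses. This leaves the central question open: *given the way gains respond to their environment, how much of the optimal total gain can an efficient algorithm secure?*

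We answer it by comparing two experiments on the environment of a node. A seed activates some subset of this environment, which we call its *type*. Give each type an intensity. In the first experiment, types arrive with the most favorable correlations that the intensities permit. In the second, they arrive as independent Poisson variables. The worst gap between these experiments, over populations of nodes, is exactly the limit of polynomial-time computation.

Our contributions are as follows.

**i)** We turn every such gap into NP-hardness, with no assumption on the sign, monotonicity or shape of the gains (Theorem 4.1). This holds for independent cascades and for the hypergraph contact process used in [1].

**ii)** We give one algorithm, P-CauIM, that attains the resulting threshold at every value of the optimum (Theorem 4.4). It is stable when gains are only estimated (Theorem 4.5).

**iii)** We evaluate the threshold in several cases (Section 5). For example, suppose the ITE is $1+\beta y$, where $y$ is the fraction of active neighbors and $\beta\ge0$. With $\kappa=1-1/e$, the optimal approximation ratio is
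$$\frac{\min\{1,\ \kappa+\beta\kappa^2\}}{1+\beta}.$$

## 2 Preliminary

**Notations and Basic Concepts.** Write $[k]=\{1,\dots,k\}$, $q(u)=1-e^{-u}$ and $\kappa=q(1)$. The network has node set $V$ with $|V|=n$.

**Assumption 2.1 (Live-edge diffusion).** One can sample in polynomial time a random family of sets $(\mathcal A(s))_{s\in V}$, with $s\in\mathcal A(s)$, such that each seed set $S$ activates $\mathcal A(S)=\bigcup_{s\in S}\mathcal A(s)$.

The Independent Cascade (IC) and Linear Threshold models satisfy this assumption [2]. So does the Susceptible-Infected Contact Process (SICP) on an undirected hypergraph [10]. In each of its $h$ rounds, every active node picks a uniformly random hyperedge containing it and activates each other member independently with probability $p$. Drawing all these choices in advance defines $\mathcal A(s)$.

A *rule* of arity $k$ is a function $g:2^{[k]}\to[-1,1]$ with $g(\emptyset)=0$. Coordinate 1 stands for a node and the other coordinates for its environment. The value $g(A)$ is the node's gain when exactly the coordinates in $A$ are active. An *ITE rule* has the form
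$$g(A)=\mathbf 1[1\in A]\,\tau(A\setminus\{1\}),$$
where $\tau$ is the treatment effect as a function of the environment. General rules also allow spillovers onto inactive nodes, as in [5].

**Problem Formulation.** Fix a class $\Gamma$ of rules with $c_{\max}:=\sup_{g\in\Gamma}\max_A g(A)>0$. An instance of CauIM($\Gamma$) consists of a network, a budget $1\le K\le n$, and weights $w_i\ge0$ summing to one. Each node $i$ of positive weight has a rule $g_i\in\Gamma$ and a list $N_i$ of distinct nodes, one per coordinate, with $N_i(1)=i$. We maximize
$$\sigma(S)=\sum_i w_i\,\mathbb E\,g_i\big(\{j:N_i(j)\in\mathcal A(S)\}\big),\qquad \mathrm{OPT}=\max_{|S|\le K}\sigma(S).$$
For ITE rules, this is the normalized expected sum of the effects of the activated nodes, the quantity that [1] evaluates by simulation. The budget is part of the input.

Our hardness result holds for every $\Gamma$. The algorithm needs the following property.

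**Assumption 2.2 (Compressible environments).** For every $\eta>0$ there are an integer $d$ and a randomized polynomial-time procedure as follows. Given $g\in\Gamma$ of arity $k$, it returns a rule $g'\in\Gamma$ of arity $k'\le d$ and sets $B_1,\dots,B_{k'}\subseteq[k]$ such that
$$\big|\,\mathbb E\,g'(\{j:A\cap B_j\ne\emptyset\})-g(A)\,\big|\le\eta\qquad\text{for all }A\subseteq[k].\tag{1}$$

**Proposition 2.3.** The following classes satisfy Assumption 2.2.

(a) *Bounded environments:* any class of bounded arity.

(b) *Lipschitz summaries:* all rules of the form
$$g(A)=\phi\Big(\mathbf 1[1\in A],\ \textstyle\sum_{j\in A\setminus\{1\}}a_jz_j\Big).$$
The arity and the probability vector $(a_j)_{j\ge2}$ are arbitrary. The features $z_j$ range over a fixed subset of a Euclidean unit ball. The function $\phi$ ranges over a fixed set of functions that are $L$-Lipschitz in the second argument.

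(c) *Saturating counts:* all rules of the form
$$g(A)=f\big(\mathbf 1[1\in A],\,|A\cap G_1|,\dots,|A\cap G_l|\big).$$
The arity and the groups $G_1,\dots,G_l\subseteq[k]\setminus\{1\}$ are arbitrary, and $l$ is fixed. The function $f$ ranges over a fixed set for which truncating all counts at $b$ changes $f$ by at most $\zeta_b$, where $\zeta_b\to0$.

The proof is in Appendix A. Class (b) includes Lipschitz neural networks applied to averaged neighbor features. Class (c) includes the outcome model of [5] with bounded response functions.

## 3 Methodology

### 3.1 Three Challenges

(i) Marginal gains do not reveal seeds that are useful only in combination. (ii) Additional seeds can do harm, so spending the whole budget may be a mistake. (iii) Both the cascade and the gains are accessible only approximately.

*Address challenge (i).* We use a relaxation that allows correlations. For a rule $g$ of arity $k$, a *type* is a nonempty set $T\subseteq[k]$. Given intensities $\lambda=(\lambda_T)\ge0$, define the *correlated value*
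$$C_g(\lambda)=\max\Big\{\mathbb E\,g\big(\textstyle\bigcup_{T\in\mathcal F}T\big):\ \mathcal F\text{ is a random set of types with }\Pr[T\in\mathcal F]\le\lambda_T\ \forall T\Big\}.$$
By linear programming duality,
$$C_g(\lambda)=\min\Big\{z+\sum_T\lambda_Ty_T:\ \ 0\le y_T\le1,\quad z+\sum_{T\in\mathcal F}y_T\ge g\big(\textstyle\bigcup_{T\in\mathcal F}T\big)\ \ \forall\mathcal F\Big\}.\tag{2}$$
The constraint for $\mathcal F=\emptyset$ gives $z\ge0$. Since $g\le1$, the added restriction $y_T\le1$ loses nothing.

*Address challenge (ii).* We sample seeds independently and choose when to stop. Let $U_\lambda$ be the union of a random set of types, in which each $T$ is present independently with probability $q(\lambda_T)$. The *Poisson value* is $P_g(\lambda)=\mathbb E\,g(U_\lambda)$.

A *profile* $\Pi$ is a finitely supported distribution of pairs $(g,\lambda)$ with $g\in\Gamma$. Put
$$C(\Pi)=\mathbb E_\Pi\,C_g(\lambda),\qquad P(\Pi)=\max_{0\le t\le1}\mathbb E_\Pi\,P_g(t\lambda).$$
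Here $t$ represents the fraction of the budget that is spent. The thresholds of this paper are
$$\Psi_\Gamma(c)=\inf_{\Pi:\,C(\Pi)\ge c}P(\Pi)\quad(c<c_{\max}),\qquad\qquad \alpha_\Gamma=\inf_{\Pi:\,C(\Pi)>0}\frac{P(\Pi)}{C(\Pi)}.$$
Neither definition refers to a network.

*Address challenge (iii).* We work with samples, extending reverse influence sampling [11]. Fix $\eta$, and let $d$ be as in Assumption 2.2. To draw a *sample* $(g,T(\cdot))$, pick a node $i$ with probability $w_i$, compress $g_i$ to $(g,B_1,B_2,\dots)$, and independently draw a cascade. Set
$$T(s)=\{j:\ N_i(b)\in\mathcal A(s)\text{ for some }b\in B_j\},\qquad T(S)=\bigcup_{s\in S}T(s).$$
The algorithm sees $T(\cdot)$ and a finite-precision estimate $\hat g$ of $g$. The estimate may be any rule of the same arity, even one outside $\Gamma$. The triples $(g,\hat g,T)$ are i.i.d. across samples, and we write
$$\delta=\mathbb E\,\|\hat g-g\|_\infty .$$

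### 3.2 Proposed Algorithm

**Algorithm 1: P-CauIM** (accuracy $\eta$, sample size $R$).

1. If $K<(d/\eta)^2$, take all sets of size at most $K$ as candidates and go to step 4.
2. Set $W_s=1$ for all $s\in V$. For $r=1,\dots,R$:
   - Put $x^r_s=KW_s/\sum_{s'}W_{s'}$.
   - Draw a sample $(\hat g_r,T_r)$ and put $\lambda^r_T=\sum_{s:\,T_r(s)=T}x^r_s$.
   - Find an optimal solution $(z^r,y^r)$ of (2) for $(\hat g_r,\lambda^r)$.
   - Multiply each $W_s$ by $1+\eta\,y^r_{T_r(s)}$, where $y^r_\emptyset=0$.
3. Let $x=x^r$ for a uniformly random $r\in[R]$. Draw $s_1,\dots,s_K$ independently from $x/K$. The candidates are the prefixes $S_j=\{s_1,\dots,s_j\}$ for $0\le j\le K$.
4. Draw $R$ new samples. Return the candidate $S_{\rm out}$ with the largest average of $\hat g(T(S))$.

Step 2 is the multiplicative weights method [12]. For fixed $\eta$, program (2) has constant size and the running time is polynomial. Apart from small budgets, the algorithm uses $O(n)$ arithmetic operations per sample.

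## 4 Theoretical analysis

We first state the lower bound, then the matching guarantee, and finally its robust form.

**Theorem 4.1 (Every gap is hard).** Fix any class $\Gamma$, any profile $\Pi$ and any $\varepsilon>0$. There is a polynomial-time reduction from SAT to CauIM($\Gamma$) such that

- satisfiable formulas give $\mathrm{OPT}\ge C(\Pi)-\varepsilon$;
- unsatisfiable formulas give $\mathrm{OPT}\le P(\Pi)+\varepsilon$.

This holds for IC on two-layer directed graphs with all probabilities equal to one. It also holds for SICP on undirected hypergraphs, for any fixed $p\in(0,1]$ and $h\ge2$.

*Proof sketch.* We split the intensity of each type into many equal *slots* and attach a Label Cover query to each slot. Consistent labels fire the slots with any prescribed joint law, while inconsistent labels fire them independently.

Reductions for concave coverage [4, 7] use concavity to rule out uneven spending of the budget. That argument is unavailable here, because uneven spending can help. We instead make the slots conditionally i.i.d. and hide each query among dummy coordinates. A seed set can then do essentially nothing except multiply all intensities by a common factor $t\le1$. The full proof is in Appendix B.

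**Lemma 4.2.** On $(-\infty,c_{\max})$, the function $\Psi_\Gamma$ is nondecreasing, convex and continuous. Moreover, $0\le\alpha_\Gamma\le1$ and $\alpha_\Gamma c\le\Psi_\Gamma(c)\le\max\{c,0\}$.

*Proof.* Taking $t=0$ gives $P\ge0$. Since $q(t\lambda_T)\le\lambda_T$, independent types are feasible in the definition of $C_g$, so $P\le C$.

Intensity one on a single type $A$ gives $C_g\ge g(A)$. Mixing with $\lambda=0$ therefore realizes every value $C(\Pi)\in[0,c_{\max})$. These facts give the stated bounds.

Monotonicity is immediate. Under mixing of profiles, $C$ is linear and $P$ is convex. Hence $\Psi_\Gamma$ is convex, and so continuous on the open interval. ∎

Multiplicative guarantees use one more condition. Corollary 5.1 will show that it is necessary for finite classes.

**Condition 4.3 (Positive gains).** There is $\theta>0$ such that each $g\in\Gamma$ has a nonempty coordinate set $J_g$ with $g(A)\ge\theta$ when $A$ meets $J_g$, and $g(A)=0$ otherwise. In addition, the error in (1) is zero whenever $g(A)=0$.

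Classes of ITE rules from Proposition 2.3 with $\tau\ge\theta$ satisfy this condition, with $J_g=\{1\}$.

**Theorem 4.4 (Optimal guarantee of CauIM).** Suppose Assumptions 2.1 and 2.2 hold and $\delta=0$. Fix $\varepsilon>0$.

1. For every $c\in(0,c_{\max})$, P-CauIM achieves in polynomial time
$$\mathbb E\,\sigma(S_{\rm out})\ge\Psi_\Gamma(c)-\varepsilon\quad\text{whenever }\mathrm{OPT}\ge c.$$
Under the same promise, finding a set of value greater than $\Psi_\Gamma(c)+\varepsilon$ is NP-hard.
2. Under Condition 4.3, P-CauIM achieves in polynomial time
$$\mathbb E\,\sigma(S_{\rm out})\ge(\alpha_\Gamma-\varepsilon)\,\mathrm{OPT}.$$
For every class $\Gamma$, approximation within the factor $\alpha_\Gamma+\varepsilon$ is NP-hard.

Thus P-CauIM is optimal among randomized polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Appendix D derives the theorem from Theorem 4.1 and the next result.

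**Theorem 4.5 (Robustness).** Suppose Assumptions 2.1 and 2.2 hold, and let $0<\eta\le1$.

1. With $R=\lceil K\ln(4n)/\eta^2\rceil$,
$$\mathbb E\,\sigma(S_{\rm out})\ge\Psi_\Gamma(\mathrm{OPT}-3\eta-2\delta)-5\eta-2\delta.$$
2. Under Condition 4.3, with $\eta\le\theta$ and $R=\lceil n^2K\ln(4n)/\eta^2\rceil$,
$$\mathbb E\,\sigma(S_{\rm out})\ge(\alpha_\Gamma-16\eta/\theta)\,\mathrm{OPT}-4\delta.$$

*Proof sketch.* The learned intensities define a profile $\Pi$. A regret bound shows that $C(\Pi)$ is almost at least $\mathrm{OPT}$. A Poisson number of independent seeds realizes $P(\Pi)$ exactly, and exchangeability bounds the cost of stopping at $K$. The full proof is in Appendix C.

The corresponding result in [1, Corollary 4.6] requires an ITE error of order $\varepsilon/K$. Here the error enters with an absolute constant.

## 5 Applications

We use the theory to answer three questions. The corollaries are proved in Appendix E.

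**RQ1: Which gains admit a constant factor?**

**Corollary 5.1 (Dichotomy).** Let $\Gamma$ be a finite class of nonzero rules. If Condition 4.3 holds, then $\alpha_\Gamma\ge\kappa\theta>0$. Otherwise $\alpha_\Gamma=0$, and every constant factor is NP-hard.

**RQ2: What does environmental sensitivity cost when all effects are positive?**

**Corollary 5.2 (Price of sensitivity).** Let $\Gamma$ be a class of ITE rules with $\tau>0$, and let $r=\inf_{g\in\Gamma}(\min\tau/\max\tau)$. Then
$$\kappa r\le\alpha_\Gamma\le r.$$
If every $\tau$ is constant, then $\alpha_\Gamma=\kappa$. Otherwise $\alpha_\Gamma<\kappa$.

Hence the $1-1/e$ guarantee for positive effects in [1, Theorem 4.4] does not extend to any class with a nonconstant effect, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Linear peer effects attain both ends of the interval.

**Corollary 5.3 (Linear peer effects).** Fix $\beta\in\mathbb R$. Let $\Gamma$ consist of the ITE rules with $\tau=(1+\beta y)/(1+|\beta|)$, where $y$ is a weighted fraction of active neighbors and degrees are unrestricted. Then:

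| Range of $\beta$ | Optimal ratio $\alpha_\Gamma$ |
|---|---|
| $\beta\le-1$ | $0$ |
| $-1<\beta\le0$ | $\kappa(1+\beta)$ |
| $0\le\beta\le e/(e-1)^2$ | $\kappa(1+\beta\kappa)/(1+\beta)$ |
| $\beta\ge e/(e-1)^2$ | $1/(1+\beta)$ |

**RQ3: What can be guaranteed when no constant factor exists?**

**Corollary 5.4 (Group adoption).** Let $\Gamma$ consist of the rule $g(A)=\mathbf 1[A=[k]]$. Then $\Psi_\Gamma$ is given by the greatest convex minorant of $q(c)^k$ on $[0,1]$. In particular,
$$\Psi_\Gamma(c)=(1-e^{-c})^k\qquad\text{for }k\ge3\text{ and }0\le c<1.$$

Greedy has no comparable guarantee. Take $k=3$ and $K\ge3$. Give weight $1-\xi$ to a triple with no arcs. Give weight $\xi/K$ to each of $K$ further triples in which one node activates the other two. Greedy selects only the latter triples and earns $\xi$. For small $\xi$ and $\varepsilon$, P-CauIM earns more than $1/4$ on every instance with $\mathrm{OPT}\ge1-\xi$.

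## 6 Related work

**Influence Maximization (IM).** Mossel and Roch [3] extended the factor $1-1/e$ to monotone submodular functions of the final active set. Abebe, Adamic and Kleinberg [22] ruled out multiplicative guarantees in a model with negative payoffs. Hardness for fixed signed weights is also implicit in work on agnostic learning of monomials [23].

Wang et al. [6] studied activity maximization, which rewards edges with two active endpoints, and reduced Densest $k$-Subgraph to it. Applied to the conjunction of two coordinates, Corollary 5.1 gives NP-hardness of every constant factor for their problem. Schoenebeck and Tao [25] study non-submodularity of the diffusion itself, which is a different obstacle.

**Coverage and correlation gaps.** The closest tight results concern a nondecreasing concave function of the number of times an element is covered [7, 8, 9]. Barman, Fawzi and Fermé [7] show that, for sublinear functions, the threshold is a Poisson concavity ratio. Their objectives are submodular, and both their rounding and their soundness analysis use concavity. We show that a Poisson threshold persists for arbitrary local functions of several coverage events.

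Comparing correlated with independent values is the idea of the correlation gap [13, 14]. Our random tables indexed by labels descend from Feige's partition systems [4]. Hiding a query among dummy coordinates is an idea of Feige and Kilian [15].

**Universally optimal relaxations.** Raghavendra [18] and Kumar et al. [19] convert relaxation gaps into hardness under the Unique Games Conjecture, for which a proof was recently announced [21]. Ghoshal and Lee [20] treat cardinality constraints under the Small-Set Expansion Hypothesis. These results concern constraints on boundedly many decision variables. In CauIM, each input of a rule is a disjunction of arbitrarily many seeds. Our reduction needs only standard Label Cover.

## 7 Conclusion and Discussion

For compressible environments, the approximability of CauIM is determined by the rules alone, and one algorithm attains it.

**Discussion on Scope.** The thresholds are worst-case over networks. The algorithm applies to all live-edge models, while matching hardness is proved for directed IC and hypergraph SICP. We take the estimated rules as input, so identifying them from data still needs causal assumptions such as those in [1].

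**Future Directions.** Proposition 2.3 does not cover discontinuous rules of unbounded arity, such as exact majority. The thresholds for IC on undirected graphs also remain to be determined.

## Appendix A. The proof of Proposition 2.3

For (a), take $g'=g$ and $B_j=\{j\}$. In (b) and (c), keep $B_1=\{1\}$.

For (b), draw $b=\lceil L^2/\eta^2\rceil+1$ indices independently from $a$. Each draw $j$ becomes a new coordinate with set $\{j\}$, feature $z_j$ and weight $1/b$. Keeping the same $\phi$ gives a rule in the class. For fixed $A$, the new summary is an average of $b$ independent vectors of norm at most one, and its mean is the old summary. Its expected distance from the mean is at most $b^{-1/2}$. The Lipschitz property gives (1).

For (c), throw the members of each group independently and uniformly into $b^3$ buckets belonging to that group. The buckets are the sets $B_j$. The new rule applies $f$ to the numbers of buckets that meet $A$, so it belongs to the class.

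Fix $A$, and in each group $G$ fix $\min\{b,|A\cap G|\}$ active members. Except with probability at most $l\binom b2/b^3\le l/(2b)$, no two of these share a bucket. In that case the old and new counts agree after truncation at $b$. The error in (1) is thus at most $2\zeta_b+l/b$, which is below $\eta$ for large $b$. ∎

## Appendix B. The proof of Theorem 4.1

We use the following standard result ([16, 17]; see [4] for regularity).

> **Label Cover.** For every $\gamma>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time reduction from SAT to biregular bipartite graphs $(X,Y,E)$ with a map $\pi_{vu}:\Sigma\to\Sigma'$ on each edge $vu$, where $v\in X$ and $u\in Y$. If the formula is satisfiable, some labeling $\ell$ has $\pi_{vu}(\ell(v))=\ell(u)$ on all edges. Otherwise, every labeling satisfies at most a $\gamma$ fraction of the edges.

Rounding intensities up does not decrease $C_g$. It changes $P_g(t\lambda)$ by at most twice the $\ell_1$ change in $\lambda$. At an arbitrarily small loss, we may therefore assume that all intensities and probabilities in $\Pi$ are rational.

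Let $\Lambda$ be the largest $\|\lambda\|_1$ in the support of $\Pi$. Let $D$ be a common denominator of all intensities, and put $H=D\Lambda$. The constants $D,m,M,\gamma$ are chosen at the end of B.3.

### B.1 Slots

For a pair $(g,\lambda)$, create $D\lambda_T$ *slots* of each type $T$. There are at most $H$ slots. For a set $Z$ of slots, let $U(Z)$ be the union of their types.

**Claim 1.** There is a random set $Z$ of slots, with a rational law, that contains each slot with probability exactly $1/D$ and satisfies $\mathbb E\,g(U(Z))\ge C_g(\lambda)-2/D$.

*Proof.* Let $\mathcal F$ attain $C_g(\lambda)$. Its law can be taken at a vertex of a rational polytope, so it is rational. Put $p_T=\Pr[T\in\mathcal F]\le\lambda_T$.

With probability $1-1/D$, draw $\mathcal F$ and let $Z$ contain one uniformly random slot of each type in $\mathcal F$. With probability $1/D$, include each slot of type $T$ independently with probability
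$$r_T=1-(1-1/D)\,p_T/\lambda_T\in[0,1].$$
A slot of type $T$ then lies in $Z$ with probability
$$(1-1/D)\frac{p_T}{D\lambda_T}+\frac{r_T}{D}=\frac1D.$$
The expected value is at least $(1-1/D)C_g(\lambda)-1/D\ge C_g(\lambda)-2/D$. ∎

### B.2 The network

A *query at* $u\in Y$ is a random pair $(\mathbf v,i)\in X^m\times[m]$. The position $i$ is uniform, the entry $v_i$ is a uniform neighbor of $u$, and the other entries are independent and uniform in $X$. If $u$ is uniform, biregularity makes $\mathbf v$ uniform in $X^m$.

The first layer consists of the *sources* $(\mathbf v,\mathbf a)\in X^m\times\Sigma^m$. The budget is $K=|X|^m$.

A *test* is drawn as follows.

1. Draw $(g,\lambda)\sim\Pi$ and, independently, a uniform $u\in Y$.
2. For each slot of $(g,\lambda)$, draw an independent query at $u$.
3. For each $b\in\Sigma'$, draw an independent copy $Z_b$ of the set in Claim 1.

Suppose slot $j$ received the query $(\mathbf v,i)$. The sources that *fire* $j$ are those of the form $(\mathbf v,\mathbf a)$ with $j\in Z_b$ for $b=\pi_{v_iu}(a_i)$.

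For every possible test, create $KD$ *gadgets*, each with one node per coordinate of $g$. The first node of a gadget has rule $g$, has the gadget as its list, and has weight $\Pr[\text{test}]/(KD)$. All other nodes have weight zero. A source that fires a slot of type $T$ has an arc of probability one to each gadget node indexed by $T$.

Since $H$, $m$ and the alphabets are constant, the construction takes polynomial time.

Seeds that are not sources affect at most $K$ gadgets, of total weight at most $1/D$. Removing them changes $\sigma$ by at most $2/D$. For a set $S$ of sources,
$$\sigma(S)=\mathbb E_{\rm test}\ g\big(U(\{\text{slots fired by }S\})\big).$$

**Completeness.** Suppose $\ell$ satisfies every edge. For each $\mathbf v\in X^m$, seed the source $(\mathbf v,(\ell(v_1),\dots,\ell(v_m)))$. In every test the fired set is exactly $Z_{\ell(u)}$. Claim 1 gives $\mathrm{OPT}\ge C(\Pi)-2/D$.

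### B.3 Soundness

Suppose every labeling satisfies at most a $\gamma$ fraction of the edges. Fix a set $S$ of at most $K$ sources, and define the lists
$$\mathcal L(\mathbf v)=\{\mathbf a:(\mathbf v,\mathbf a)\in S\}.$$
For uniform $\mathbf v$ we have $\mathbb E|\mathcal L(\mathbf v)|\le1$.

The *projected list* of a query $(\mathbf v,i)$ at $u$ is
$$Q=\{\pi_{v_iu}(a_i):\mathbf a\in\mathcal L(\mathbf v)\}.$$
Write $Q_j$ for the projected list of slot $j$. This slot fires exactly when $j\in Z_b$ for some $b\in Q_j$.

**Claim 2.** The sets $Q_j$ are pairwise disjoint except with probability at most $H/M+H^2M^2\gamma$.

*Proof.* By Markov's inequality and a union bound, some slot has $|\mathcal L(\mathbf v)|>M$ with probability at most $H/M$.

Now take two independent queries at a uniform $u$. Let $\xi$ be the probability that both lists have size at most $M$ and their projected lists intersect. It suffices to prove $\xi\le M^2\gamma$.

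Define a random labeling. To label $v\in X$, place $v$ at a uniform position $i$ of an otherwise uniform tuple $\mathbf v$, choose $\mathbf a$ uniformly from $\mathcal L(\mathbf v)$, and output $a_i$. If the list is empty, output any label. To label $u\in Y$, choose a uniform neighbor $v'$, run the same procedure for $v'$ with new randomness, and apply $\pi_{v'u}$.

On a uniform edge $vu$, the two procedures use two independent queries at a uniform $u$. The edge is therefore satisfied with probability at least $\xi/M^2$. Hence $\xi/M^2\le\gamma$. ∎

Condition on steps 1 and 2 of the test. If the $Q_j$ are disjoint, distinct slots depend on disjoint collections of the independent sets $Z_b$. The slots then fire independently, with probabilities $1-(1-1/D)^{|Q_j|}$.

In the *ideal experiment*, slots fire independently with these probabilities whether or not the $Q_j$ are disjoint. By Claim 2, it can be coupled with the real experiment so that they differ with probability at most $H/M+H^2M^2\gamma$.

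Now condition only on step 1. The queries are i.i.d., so in the ideal experiment the slots fire independently with the common probability
$$\nu(u)=\mathbb E\big[1-(1-1/D)^{|Q|}\ \big|\ u\big].$$
This number depends neither on the type of the slot nor on $(g,\lambda)$.

**Claim 3.** $\mathbb E_u\,(D\nu(u)-1)_+\le\sqrt{D/m}$.

*Proof.* Put $f(\mathbf v)=\min\{|\mathcal L(\mathbf v)|,D\}$. For uniform $\mathbf v$, we have $\mathbb Ef\le1$ and $\operatorname{Var}f\le\mathbb Ef^2\le D$. Let $F(u)$ be the mean of $f(\mathbf v)$ over a query at $u$. Since $1-(1-1/D)^{|Q|}\le f(\mathbf v)/D$, we have $D\nu(u)\le F(u)$.

For uniform $\mathbf v$, let $f_i(v)=\mathbb E[f(\mathbf v)\mid v_i=v]$. The functions $f_i(v_i)-\mathbb Ef$ are the projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}f_i\le D$.

By definition, $F(u)=\mathbb E[f_i(v)\mid u]$, where $i$ is uniform and $v$ is a uniform neighbor of $u$. Since $v$ is marginally uniform, Jensen's inequality gives
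$$\mathbb E_u\,(F(u)-\mathbb Ef)^2\le\frac1m\sum_i\operatorname{Var}f_i\le\frac Dm.$$
Finally, $(D\nu(u)-1)_+\le|F(u)-\mathbb Ef|$, and Cauchy–Schwarz completes the proof. ∎

Put $t(u)=\min\{1,D\nu(u)\}$. Using $0\le x-q(x)\le x^2/2$,
$$\big|\nu(u)-q(t(u)/D)\big|\le\frac{(D\nu(u)-1)_+}{D}+\frac1{2D^2}.$$
Replace the firing probability $\nu(u)$ by $q(t(u)/D)$. There are at most $D\Lambda$ slots, so by Claim 3 this changes the experiment in total variation by at most $\Lambda\sqrt{D/m}+\Lambda/(2D)$.

After the replacement, type $T$ has a fired slot with probability exactly $q(t(u)\lambda_T)$, independently over $T$ given step 1. Since $u$ is independent of $(g,\lambda)$, the expected gain is
$$\mathbb E_u\,\mathbb E_\Pi\,P_g(t(u)\lambda)\le P(\Pi).$$
Gains lie in $[-1,1]$. Allowing again for seeds that are not sources, we obtain
$$\mathrm{OPT}\le P(\Pi)+\frac{2+\Lambda}{D}+2\Lambda\sqrt{D/m}+\frac{2H}{M}+2H^2M^2\gamma.$$
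Choose $D$ large, then $m$ and $M$ large, and finally $\gamma$ small. All error terms become arbitrarily small. This proves the theorem for IC.

### B.4 Transfer to SICP

Suppose the network above has $a$ arcs and $b$ gadget nodes. Keep its nodes, rules, weights and budget, and replace the arcs by the following hypergraph. All new nodes have weight zero.

- For each arc $(s,y)$, create $m_1$ *relays*.
- Each source $s$ lies in just one hyperedge, consisting of $s$ and the relays of all its arcs.
- Each relay $r$ of $(s,y)$ lies in $m_2$ further hyperedges $\{r,y,o\}$, each with a new dummy node $o$.
- Each gadget is a hyperedge, so environments consist of hypergraph neighbors.
- Each gadget node $y$ lies in $m_3$ *private* hyperedges $\{y,o\}$, each with a new dummy node $o$.

Assign each relay and dummy to the gadget of its node $y$. Draw the choices of all nodes for all $h$ rounds in advance, and consider three events:

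1. Every arc $(s,y)$ has a relay $r$ whose choices transmit $s\to r$ in round 1 and $r\to y$ in round 2.
2. No relay ever picks the hyperedge of its source.
3. Gadget nodes pick only private hyperedges.

Their failure probabilities are at most
$$a(1-p^2/2)^{m_1},\qquad \frac{h\,a\,m_1}{m_2},\qquad \frac{h\,(a\,m_1m_2+b)}{m_3}.$$
Choosing $m_1,m_2,m_3$ in this order, all of polynomial size, makes the sum at most $1/D$.

When all three events hold, no node assigned to a gadget transmits to a node outside that gadget's assignment. Moreover, in a gadget with no seed assigned to it, a node $y$ is active exactly when some seeded source had an arc to $y$.

Therefore, for every $S$ with $|S|\le K$, the SICP value of $S$ is within $4/D$ of the IC value of the sources in $S$. Both bounds carry over. ∎

## Appendix C. The proof of Theorem 4.5

Define
$$\tilde\sigma(S)=\mathbb E\,g(T(S)),\qquad \hat\sigma(S)=\mathbb E\,\hat g(T(S)),$$
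where the expectations are over one sample. Then $|\hat\sigma(S)-\tilde\sigma(S)|\le\delta$ for all $S$.

We prove both parts together, using an error scale $\rho$. In part 1, let $\rho=1$ and let $J_g$ be the set of all coordinates of $g$. In part 2, let $\rho=2\,\mathrm{OPT}/\theta$. In both cases, for all $|S|\le K$,
$$\mathrm{OPT}\le\rho,\qquad|\tilde\sigma(S)-\sigma(S)|\le\eta\rho,\qquad\Pr[T(S)\cap J_g\ne\emptyset]\le\rho,\qquad\frac{K\ln(4n)}R\le\eta^2\min\{1,\rho\}^2.\tag{3}$$

In part 1, these follow directly from (1) and the choice of $R$. In part 2, the first holds because $\theta\le1$. Compression errs only when the true gain is at least $\theta$, so $|\tilde\sigma(S)-\sigma(S)|\le\eta\,\sigma(S)/\theta$. This gives the second inequality and also $\tilde\sigma(S)\le2\,\mathrm{OPT}$. The probability in (3) is at most $\tilde\sigma(S)/\theta$, which gives the third. Finally, one seed can secure a gain of at least $\theta$ for the heaviest node. Thus $\rho\ge2/n$, which gives the fourth.

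We will show
$$\mathbb E\,\sigma(S_{\rm out})\ge\Psi_\Gamma(\mathrm{OPT}-3\eta\rho-2\delta)-5\eta\rho-2\delta.\tag{4}$$
This is part 1. Part 2 follows from $\Psi_\Gamma(c)\ge\alpha_\Gamma c$ and $\alpha_\Gamma\le1$.

**Claim 1 (Selection).** If $\mathcal S$ is the family of candidates, then
$$\mathbb E\,\sigma(S_{\rm out})\ge\mathbb E\max_{S\in\mathcal S}\tilde\sigma(S)-4\eta\rho-2\delta.$$

*Proof.* Condition on $\mathcal S$, and note that $2|\mathcal S|\le(4n)^K$. Each empirical value in step 4 averages $R$ independent variables in $[-1,1]$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected largest deviation from $\hat\sigma$ is at most
$$\sqrt{2\ln(2|\mathcal S|)/R}\le\sqrt2\,\eta\rho.$$
Selecting the empirical maximizer loses at most twice this amount. Passing between $\hat\sigma$ and $\tilde\sigma$ loses $2\delta$, and passing to $\sigma$ loses $\eta\rho$. ∎

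If $K<(d/\eta)^2$, Claim 1 gives $\mathbb E\,\sigma(S_{\rm out})\ge\mathrm{OPT}-5\eta\rho-2\delta$. Since $\mathrm{OPT}\ge0$, Lemma 4.2 yields (4). From now on, assume $K\ge(d/\eta)^2$.

Take $x$ from step 3 and an independent sample $(g,T)$, and put $\lambda_T=\sum_{s:\,T(s)=T}x_s$. Let $\Pi$ be the law of $(g,\lambda)$. All random variables involved have finite range and $g\in\Gamma$, so $\Pi$ is a profile.

**Claim 2 (Relaxation).** $C(\Pi)\ge\mathrm{OPT}-3\eta\rho-2\delta$.

*Proof.* Write $y^r_s=y^r_{T_r(s)}$ and
$$b_r=\sum_sx^r_sy^r_s=\sum_T\lambda^r_Ty^r_T.$$
Round $r$ multiplies $\sum_sW_s$ by $1+\eta b_r/K$. Also, $\ln(1+\eta y)\ge\eta y/(1+\eta)$ for $y\in[0,1]$. Comparing the final $W_s$ with the final total weight gives, for every $s$,
$$\frac{\eta}{1+\eta}\sum_ry^r_s\le\ln n+\frac\eta K\sum_rb_r.$$

Let $S^*$ be optimal. Feasibility in (2) gives
$$\hat g_r(T_r(S^*))\le z^r+\sum_{s\in S^*}y^r_s.$$
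Sum over $r$, using $|S^*|\le K$, $z^r\ge0$ and $z^r+b_r=C_{\hat g_r}(\lambda^r)$:
$$\sum_r\hat g_r(T_r(S^*))\le(1+\eta)\Big(\sum_rC_{\hat g_r}(\lambda^r)+\frac{K\ln n}\eta\Big).$$

The vector $x^r$ is independent of sample $r$, so $C(\Pi)=\frac1R\sum_r\mathbb E\,C_{g_r}(\lambda^r)$. Moreover, $|C_{\hat g}(\lambda)-C_g(\lambda)|\le\|\hat g-g\|_\infty$. Taking expectations, dividing by $R$ and using (3),
$$\mathrm{OPT}-\eta\rho-\delta\le\hat\sigma(S^*)\le(1+\eta)\big(C(\Pi)+\delta+\eta\rho\big).$$
The claim follows because $\mathrm{OPT}/(1+\eta)\ge\mathrm{OPT}-\eta\rho$. ∎

**Claim 3 (Rounding).** $\mathbb E\max_{0\le j\le K}\tilde\sigma(S_j)\ge P(\Pi)-d\rho/\sqrt K$.

*Proof.* Extend $s_1,\dots,s_K$ to an infinite sequence of independent draws from $x/K$. Put $a_j=\mathbb E\,\tilde\sigma(S_j)$. Let $t$ attain the maximum in $P(\Pi)$, and let $N$ be an independent Poisson variable with mean $tK$.

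Given $x$ and the sample, the numbers of draws of each type among the first $N$ are independent Poisson variables with means $t\lambda_T$. Hence $\mathbb E\,a_N=P(\Pi)$.

To truncate $N$ at $K$, fix $j>K$ and again condition on $x$ and the sample. Call one of the first $j$ draws *essential* if its type contains a coordinate that none of the other $j-1$ types contains. At most $d$ draws are essential.

If $g(T(S_j))\ne g(T(S_{j-1}))$, then draw $j$ is essential and $T(S_j)$ meets $J_g$. The latter event is symmetric in the $j$ draws. Let $\xi$ be the probability that the type of one draw meets $J_g$. By exchangeability, the value changes with probability at most
$$\frac dj\big(1-(1-\xi)^j\big)\le\frac dK\big(1-(1-\xi)^K\big).$$
The last bracket is the conditional probability that $T(S_K)$ meets $J_g$. Averaging and applying (3) gives $|a_j-a_{j-1}|\le2d\rho/K$.

Let $N'$ be Poisson with mean $K$. Then
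$$\mathbb E(N-K)_+\le\mathbb E(N'-K)_+=\tfrac12\,\mathbb E|N'-K|\le\tfrac12\sqrt K.$$
Thus $\mathbb E\,a_{\min\{N,K\}}\ge P(\Pi)-d\rho/\sqrt K$. The left side is at most $\mathbb E\max_{j\le K}\tilde\sigma(S_j)$. ∎

Since $d/\sqrt K\le\eta$, Claims 1 and 3 give
$$\mathbb E\,\sigma(S_{\rm out})\ge P(\Pi)-5\eta\rho-2\delta.$$
Claim 2 and the definition of $\Psi_\Gamma$ now give (4). ∎

## Appendix D. The proof of Theorem 4.4

Both guarantees follow from Theorem 4.5 with a sufficiently small constant $\eta$. Part 1 also uses the monotonicity and continuity of $\Psi_\Gamma$.

For hardness in part 1, continuity gives $c'\in(c,c_{\max})$ with $\Psi_\Gamma(c')<\Psi_\Gamma(c)+\varepsilon/3$. Choose a profile with $C(\Pi)\ge c'$ and $P(\Pi)<\Psi_\Gamma(c)+\varepsilon/3$. Apply Theorem 4.1 with error at most $\min\{c'-c,\varepsilon/3\}$. Satisfiable formulas give $\mathrm{OPT}\ge c$, and unsatisfiable formulas give $\mathrm{OPT}\le\Psi_\Gamma(c)+2\varepsilon/3$.

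For hardness in part 2, choose $\Pi$ with $C(\Pi)>0$ and $P(\Pi)<(\alpha_\Gamma+\varepsilon/2)\,C(\Pi)$. Apply Theorem 4.1 with an error $\varepsilon'$ so small that
$$P(\Pi)+\varepsilon'<(\alpha_\Gamma+\varepsilon)\big(C(\Pi)-\varepsilon'\big).$$

In the constructed instances, the value of a seed set can be computed deterministically to the required accuracy; for SICP, use B.4. Evaluating the output of a better algorithm would therefore decide SAT. ∎

## Appendix E. The proofs of Corollaries 5.1–5.4

Let $e_T$ be the unit intensity on type $T$, with $e_\emptyset=0$ and $e_j=e_{\{j\}}$. For a coordinate set $J$, put $\Lambda_J=\sum_{T\cap J\ne\emptyset}\lambda_T$, and write $\Lambda_j=\Lambda_{\{j\}}$. We use three facts.

- In the correlated experiment, $J$ is met with probability at most $\min\{1,\Lambda_J\}$.
- The set $U_\lambda$ meets $J$ with probability $q(\Lambda_J)\ge\kappa\min\{1,\Lambda_J\}$.
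- For increasing events of independent bits, the probability of the intersection is at least the product of the probabilities (Harris [24]).

A lower bound on $P_g(\lambda)/C_g(\lambda)$ valid for all pairs is also a lower bound on $\alpha_\Gamma$, by taking $t=1$.

**Corollary 5.1.** Under Condition 4.3, the first two facts with $J=J_g$ give $P_g\ge\kappa\theta\,C_g$. For the converse, consider three cases in order.

*Some rule has $g(B)<0$.* Choose $g'\in\Gamma$ and $A$ with $g'(A)>0$. Mix $(g',e_A)$ and $(g,e_B)$ with probabilities $w$ and $1-w$. Then $C(\Pi)>0$. The Poisson value at scale $t$ is $q(t)\,(wg'(A)+(1-w)g(B))$, so $P(\Pi)=0$ for small $w>0$.

*Some rule has $g(A)>0=g(B)$ with $A\subset B$.* For $\lambda=e_A+Le_B$, we have $C_g(\lambda)\ge g(A)$ and
$$P_g(t\lambda)=g(A)\,q(t)\,e^{-tL}\le g(A)/L.$$
Let $L\to\infty$.

*Some rule has a minimal set $A$ of positive value with $|A|\ge2$.* For $\lambda=p\sum_{j\in A}e_j$ with $p\le1$, we have $C_g(\lambda)\ge p\,g(A)$ and $P_g(t\lambda)\le p^2g(A)$. Let $p\to0$.

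Each case gives $\alpha_\Gamma=0$. If none occurs, every rule is nonnegative, and its sets of positive value form an upward closed family generated by singletons. This is Condition 4.3, with $\theta$ the least positive value of any rule. ∎

**Corollary 5.2.** The first two facts with $J=\{1\}$ give $P_g\ge\kappa r\,C_g$. If every $\tau$ is constant, $\lambda=e_1$ shows $\alpha_\Gamma=\kappa$.

Now take a nonconstant $\tau$, with maximum $\tau^+$ at $A$ and minimum $\tau^-$ at $B$. Let $\lambda=pe_1+pe_A+Le_B$ with $0<p\le1$. Activating coordinate 1 and $A$ together gives $C_g(\lambda)\ge p\tau^+$.

In $U_{t\lambda}$, the environment is independent of coordinate 1. It equals $B$ except with probability at most $p+e^{-tL}$. Therefore
$$P_g(t\lambda)\le tp\big(\tau^-+\tau^+(p+e^{-tL})\big)\le p\big(\tau^-+\tau^+(p+1/L)\big).$$
Letting $p\to0$ and $L\to\infty$ gives $\alpha_\Gamma\le\tau^-/\tau^+$. Hence $\alpha_\Gamma\le r$.

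Finally, take $p=L=1$, so that $C_g(\lambda)\ge\tau^+$. For each $t>0$, the environment equals $B$ with positive probability. Thus $P_g(t\lambda)<\kappa\tau^+$ for all $t\in[0,1]$. The maximum over $t$ is attained, so $\alpha_\Gamma<\kappa$. ∎

**Corollary 5.3.** Ratios are invariant under scaling, so we compute with $\tau=1+\beta y$.

Suppose $\beta\le0$. With one neighbor and $\lambda=e_1+Le_2$, we have $C_g(\lambda)\ge1$ and
$$P_g(t\lambda)=q(t)\big(1+\beta+|\beta|e^{-tL}\big)\le\kappa(1+\beta)_++|\beta|/L.$$
This gives the upper bounds. For $\beta>-1$, Corollary 5.2 gives the matching lower bound.

Suppose $\beta\ge0$. Put $\mu=\min\{1,\kappa+\beta\kappa^2\}$ and $\alpha=\mu/(1+\beta)\le\kappa$. With one neighbor and $\lambda=p(e_1+e_2)$, we have $C_g(\lambda)\ge p(1+\beta)$, while
$$\max_tP_g(t\lambda)=q(p)+\beta q(p)^2.$$
The choices $p=1$ and $p\to0$ give $\alpha_\Gamma\le\alpha$.

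For the lower bound, take any rule in the class, with neighbor weights $a_j$, and any $\lambda$. Put $p=\min\{1,\Lambda_1\}$ and $p_j=\min\{p,\Lambda_j\}$. The three facts give
$$C_g(\lambda)\le\sum_ja_j\,(p+\beta p_j),\qquad P_g(\lambda)\ge\sum_ja_j\,q(p)\big(1+\beta q(p_j)\big).$$
It remains to show
$$q(p)\big(1+\beta q(u)\big)\ge\alpha\,(p+\beta u)\qquad\text{for }0\le u\le p\le1.$$
The difference of the two sides is concave in $u$, so it suffices to check the endpoints. At $u=0$, use $q(p)\ge\kappa p\ge\alpha p$. At $u=p>0$, put $v=q(p)\in(0,\kappa]$. The inequality becomes
$$1+\beta v\ \ge\ \mu\,\frac{-\ln(1-v)}{v}=\mu\sum_{i\ge0}\frac{v^i}{i+1}.$$
The left side is linear in $v$ and the right side is convex. The inequality holds at $v=0$ and $v=\kappa$ by the definition of $\mu$, so it holds in between. ∎

**Corollary 5.4.** For any $\lambda$, put $p=\min\{1,\Lambda_1,\dots,\Lambda_k\}$. Then $C_g(\lambda)\le p$, and Harris's inequality gives $P_g(\lambda)\ge q(p)^k$. Both are equalities for $\lambda=p\sum_je_j$.

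The rule is monotone, so $t=1$ is optimal in every profile. Hence
$$\Psi_\Gamma(c)=\inf\big\{\mathbb E\,q(p)^k:\ p\text{ is a finitely supported random variable in }[0,1],\ \mathbb Ep\ge c\big\}.$$
Since $q^k$ is increasing, this is its greatest convex minorant. Finally,
$$(q^k)''(p)=k\,q(p)^{k-2}\,e^{-p}\,(ke^{-p}-1),$$
which is nonnegative on $[0,1]$ when $k\ge3$. ∎
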